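# The Second Gradient of SAMPLe: A Memory–Rate Trade-off for Sharpness-Aware Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware optimizers differentiate every mini-batch twice. When mini-batch gradients are Lipschitz, two freely placed evaluations per batch reduce the cost of an $\varepsilon$-stationary point from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ batches. The $O(\log T/\sqrt T)$ guarantee of SAMPLe corresponds to the slower rate. We show that the obstacle is the direction of its perturbation. Suppose that each perturbation is a linear combination of unperturbed mini-batch gradients, with an effective number of terms at most $M$. The radii and the update rule are arbitrary. For nonconvex problems with Lipschitz mini-batch gradients and bounded noise, in unrestricted dimension, the optimal number of batches is $\Theta(\varepsilon^{-4}/\sqrt M)$ for $1\le M\lesssim\varepsilon^{-2/3}$. The lower bound holds up to $M$ of order $\varepsilon^{-2}$, where it meets the variance-reduced rate. SAMPLe with averaging parameter $\lambda$ has $M\le 2/(1-\lambda)$. For fixed $\lambda$, therefore, only the logarithm in its dimension-free rate can be removed, whatever base optimizer is used.

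## 1 Introduction

Sharpness-aware minimization (SAM) [2] computes a mini-batch gradient, perturbs the parameters, and computes a second gradient on the same batch. SAMPLe, proposed by Rajoli et al. [1] for prompt learning, builds the perturbation from the current gradient and a moving average of past gradients. Assuming bounded, Lipschitz stochastic gradients, its authors give the rate $O(\log T/\sqrt T)$ for the average squared gradient norm.

Known lower bounds do not show that this rate is close to optimal. Lipschitz stochastic gradients and two evaluations per batch are exactly what variance reduction needs to reach gradient norm $\varepsilon$ in $O(\varepsilon^{-3})$ batches [9,10]. SAMPLe makes the assumption and pays for the second evaluation. Since it is a plug-in optimizer, one could hope to keep its perturbation and obtain the faster rate from a better update rule.

We show that this is impossible, and we identify the resource that is missing. It is the number $M$ of gradients that are effectively averaged into one perturbation, which we call its *memory*.

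Our contributions, all for dimension-free guarantees on smooth nonconvex problems with bounded noise, are as follows:

- Every randomized method of memory $M\lesssim\varepsilon^{-2}$ needs $\Omega(\varepsilon^{-4}/\sqrt M)$ batches. It may choose its iterates and radii freely and observe exact loss values.
- For $M\lesssim\varepsilon^{-2/3}$, we give a method that matches this bound up to a constant factor. At the end of this range it uses $O(\varepsilon^{-11/3})$ batches.
- For the perturbations of SAM and SAGM, and those of F-SAM, VaSSO and SAMPLe with a fixed averaging parameter, the best rate for the squared gradient norm over all update rules is $\Theta(T^{-1/2})$.

## 2 Related Work

**Sharpness-aware optimizers.** SAM [2] and SAGM [3] perturb along the current gradient. F-SAM [4], VaSSO [5] and SAMPLe [1] also use a moving average. Negative results for such methods include stationarity floors at constant radius [6,7]. These concern fixed update rules, as do the lower bounds for SGD in [14]. Our bound concerns the information in the two gradients, and it also applies to vanishing radii.

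**Oracle complexity.** SGD needs $O(\varepsilon^{-4})$ samples [8]. SPIDER and SNVRG need $O(\varepsilon^{-3})$, using two unrestricted queries per sample [9,10]. Hessian–vector products in unrestricted directions give the same improvement when the Hessian is Lipschitz [13]. The closest work is by Arjevani et al. [11]. Their $\Omega(\varepsilon^{-4})$ bound uses discontinuous stochastic gradients, which the assumptions of [1] exclude. Under mean-squared smoothness their bound is $\Omega(\varepsilon^{-3})$. Our model contains single-query methods, but its subject is the second query.

**Borrowed techniques.** Randomly rotated chains come from [11,12], and making the mean loss smoother than its samples comes from [11]. Our algorithm uses normalized steps [9], nested and binary-tree gradient estimates [10,16], and gradients sampled on segments to obtain a short average [15].

## 3 Preliminaries

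**Problem class:** Let $\ell(\theta;z)$ be the loss on a random mini-batch $z$, and let $L=\mathbb E_z\ell(\cdot;z)$. The class $\mathcal P(K,\sigma,\Delta)$ consists of the problems, in any dimension, such that

1. $\nabla\ell(\cdot;z)$ is $K$-Lipschitz for every $z$;
2. $\|\nabla\ell(\theta;z)-\nabla L(\theta)\|\le\sigma$ for all $\theta,z$;
3. $L(0)-\inf L\le\Delta$.

We write $c,C$ for positive absolute constants, which may change between occurrences.

**SAMPLe:** At iteration $t$, a fresh independent batch $z_t$ gives
$$g_t=\nabla\ell(\theta_t;z_t),\qquad \tilde g_t=\nabla\ell(\theta_t+v_t;z_t).$$
Let $m_0=0$ and $m_t=\lambda m_{t-1}+(1-\lambda)g_t$, with $0\le\lambda<1$. SAMPLe sets
$$v_t=\rho_t\frac{g_t}{\|g_t\|}-\alpha_t\Big(g_t-\frac{\langle g_t,m_t\rangle}{\|m_t\|^2}m_t\Big),\tag{1}$$
$$\theta_{t+1}=\theta_t-\eta_t(g_t+\tilde g_t).\tag{2}$$
Fractions with zero denominator are taken to be zero. The bound in [1] is written for a composite objective and without expectations. We read it in the standard way, as a bound on $\frac1T\sum_t\mathbb E\|\nabla L(\theta_t)\|^2$ for the update (2) used in its proof.

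### 3.1 SAMPLe Has Bounded Memory

**Definition.** A *method of memory $M\ge1$* is a randomized procedure of the following form. It chooses $\theta_t$ from everything observed so far and receives $g_t$. It then chooses $\gamma\in\mathbb R^t$ and receives $\tilde g_t$ for the perturbation
$$v_t=\sum_{i\le t}\gamma_i g_i,\qquad\text{where }\ \|\gamma\|_1^2\le M\|\gamma\|_2^2.\tag{3}$$
It may also observe $\ell(\cdot;z_t)$ and $L$ at both points.

Storage, computation, step lengths and radii are unrestricted. Any combination of at most $M$ of the $g_i$ satisfies (3).

SAM and SAGM have memory $1$. The perturbations of SAMPLe, F-SAM and VaSSO lie in $\operatorname{span}(g_t,m_{t-1})$. The geometric weights of $m_{t-1}$ satisfy (3) with constant $\frac{1+\lambda}{1-\lambda}$. By Cauchy–Schwarz, one further free coefficient adds at most $1$. These methods therefore have memory $2/(1-\lambda)$, even with adaptive $\rho_t$ and $\alpha_t$.

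Let $T_M(\varepsilon)$ be the least number of iterations such that, in every dimension, some method of memory $M$ returns $\hat\theta$ with $\mathbb E\|\nabla L(\hat\theta)\|\le\varepsilon$ on every problem in $\mathcal P(K,\sigma,\Delta)$.

## 4 The Memory–Rate Trade-off

### 4.1 Lower Bound Analysis

**Theorem 1.** *There is an absolute $c>0$ with the following property. Suppose that*
$$1\le\sqrt M\le c\min\{\sigma/\varepsilon,\ K\Delta/\varepsilon^2\}.$$
*Then, in a sufficiently high dimension, there is a distribution over problems in $\mathcal P(K,\sigma,\Delta)$ on which every method of memory $M$ satisfies, with probability at least $3/4$,*
$$\|\nabla L(\theta_t)\|>2\varepsilon\quad\text{for all }\ t\le c\,\frac{K\Delta\sigma^2}{\sqrt M\,\varepsilon^4}.$$
*These problems also have bounded stochastic gradients: $\|\nabla\ell\|\le\sigma+\sqrt{K\Delta}$.*

The hard loss is a chain of *switches*, each opened by a hidden unit vector, its *key*. When one switch is on, the gradient points toward the next key, under heavy noise.

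The second gradient threatens such a construction in two ways. First, $\tilde g_t-g_t$ cancels additive noise, so a perturbation across a switch exposes the key. Second, a method can visit points with large gradients in order to load a direction of its choice into $m_t$.

We answer the first threat with random curvature. We answer the second by keeping the gradient's component along every hidden vector bounded on the whole space. Every perturbation (3) is then mostly noise, and any perturbation that crosses a switch is long enough for the random curvature to mask the key. The proof is in Appendix A.1.

### 4.2 Upper Bound Analysis and Algorithm

**Theorem 2.** *If $1\le M\le(\sigma/\varepsilon)^{2/3}$, then*
$$T_M(\varepsilon)\le C\Big(\frac{K\Delta\sigma^2}{\sqrt M\,\varepsilon^4}+\frac{\sigma^2}{\varepsilon^2}\Big).$$
*The method uses no function values.*

An output can be counted as one more iterate in Theorem 1. Hence, when the hypotheses of both theorems hold,
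$$T_M(\varepsilon)=\Theta\Big(\frac{K\Delta\sigma^2}{\sqrt M\,\varepsilon^4}\Big).$$

Variance reduction needs the change of $\nabla L$ along a step $d$, but $d$ need not be an admissible perturbation. We first estimate a second difference. Use units in which $K=1$ and the noise bound is $R$. Fix $\theta$, a vector $d$ with $\|d\|\le H$, and an integer $1\le k\le n:=\lfloor M/2\rfloor$. Put
$$f(p)=L(\theta+p+d)-L(\theta+p).$$
The target is
$$\nabla f(d)-\nabla f(0)=\nabla L(\theta+2d)-2\nabla L(\theta+d)+\nabla L(\theta).\tag{4}$$

For a point $p$ and a weight $a\in[-1,1]$, define the *block*
$$v(p,a)=\frac1{n\sqrt k}\sum_{i=1}^n\Big[\nabla\ell(\theta+p+\beta_id;z_i)-\nabla\ell(\theta+p+(1-\beta_i)d;z_i')\Big].\tag{5}$$
The $\beta_i$ are independent Bernoulli variables of mean $(1+a)/2$. Each call uses fresh $\beta_i$ and $2n$ fresh batches. A block combines at most $M$ unperturbed gradients, so it is an admissible perturbation.

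**Algorithm 1 (second differences).**

1. For $j=1,\dots,k$, draw $\tau$ uniformly from $[0,1]$. Using four separate calls to
$$Z_j(a,b)=\sum_{i<j}\big[v(P_i,a)+v(P_i',-a)+v(Q_i,b)+v(Q_i',-b)\big],$$
set
$$P_j=d+Z_j(\tau,0),\qquad P_j'=Z_j(\tau,1),$$
$$Q_j=\tau d+Z_j(1,1-\tau),\qquad Q_j'=\tau d+Z_j(0,1-\tau).$$
2. Consider the vector
$$X=\frac1k\sum_{j=1}^k\Big([\nabla f(P_j')-\nabla f(0)]-[\nabla f(P_j)-\nabla f(d)]\Big).$$
Both $P_j'$ and $P_j-d$ are sums of blocks. Telescope along them to write $kX$ as a signed sum of at most $16k^2$ increments $\nabla L(\theta'+v)-\nabla L(\theta')$, with $\theta'$ known and $v$ a block.
3. Estimate each increment by averaging $\tilde g-g$ over $\lceil R^2/(nH^2)\rceil$ fresh iterations at $\theta'$ with perturbation $v$. Return the resulting estimate of $X$.

Up to noise, the four points in Step 1 lie on the four sides of a parallelogram. The integral of a gradient around it vanishes. This yields an almost conserved energy, which forces $X$ to be close to (4). Appendix A.2 proves this and builds the full method.

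### 4.3 Convergence of SAMPLe

**Corollary 3.** *Fix $K,\sigma,\Delta>0$ and $\lambda\in[0,1)$. Consider the problems in $\mathcal P(K,\sigma,\Delta)$ with $\|\nabla\ell\|\le G:=\sigma+\sqrt{K\Delta}$.*

*(a) For every sufficiently large $T$ and every method that uses the perturbation (1), with any radii and any update rule, some such problem gives*
$$\mathbb E\min_{t\le T}\|\nabla L(\theta_t)\|^2\ge c\,(1-\lambda)^{1/4}\sigma\sqrt{K\Delta/T}.$$

*(b) SAMPLe started at $0$, with constant $\eta,\rho,\alpha$ proportional to $T^{-1/2}$, satisfies $\frac1T\sum_{t\le T}\mathbb E\|\nabla L(\theta_t)\|^2=O(T^{-1/2})$ on all such problems.*

***Proof:*** For (a), apply Theorem 1 with $M=2/(1-\lambda)$ and $\varepsilon^4=cK\Delta\sigma^2/(\sqrt M\,T)$.

Part (b) is the usual descent argument [8]. Since $\|\tilde g_t-g_t\|\le K(\rho+\alpha G)$,
$$\mathbb EL(\theta_{t+1})\le\mathbb EL(\theta_t)-2\eta\,\mathbb E\|\nabla L(\theta_t)\|^2+\eta GK(\rho+\alpha G)+2K\eta^2G^2.$$
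Sum over $t$ and divide by $2\eta T$. ∎

Part (a) uses only bounded memory, so it also covers the other optimizers of Section 3.1. For each of them, discarding $\tilde g_t$ and running SGD attains $O(T^{-1/2})$.

## 5 Conclusion

In the range covered by both theorems, a perturbation that averages $M$ gradients improves the worst-case sample complexity by a factor of order $\sqrt M$. At fixed $\lambda$, SAMPLe's second gradient is therefore worth at most a constant factor for finding stationary points.

We have not matched the lower bound for $\varepsilon^{-2/3}\ll M\lesssim\varepsilon^{-2}$. Our algorithm stores block averages, and we do not claim that a moving average attains the same rate. The lower bound needs high dimension. It does not cover preconditioned perturbations or perturbations built from the $\tilde g_i$. Our results do not address generalization.

## Appendix

### A.1 Proof of Theorem 1

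We construct the problem in normalized units, prove three lemmas, and rescale.

**Construction.** Fix an integer $N\ge1$ and a noise level $R$ such that
$$S:=R/\sqrt M\ge C_0,$$
where $C_0$ is a large absolute constant. Write $\theta=(x,y)\in\mathbb R^D\times\mathbb R^D$. Draw two independent, uniformly random orthonormal systems: switches $a_1,\dots,a_N$ in $x$-space and keys $w_1,\dots,w_N$ in $y$-space. Put $p_s=\langle a_s,x\rangle$.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Define
$$h(u)=\int_{-\infty}^u\chi(t/2)\,dt,\qquad r(u)=\int_{-\infty}^u\big(\chi(t/4)-\chi(2t)\big)dt,$$
$$\psi(y)=\int_0^{\|y\|}\big(h(t)-h(0)\big)dt.$$
These functions have the following properties.

- $0\le h\le8$ and $0\le h'\le1$, with $h'=1$ on $[-2,2]$.
- $0\le r'\le1$, with $r'(u)=1$ for $1\le|u|\le4$, and $r'(u)=0$ for $|u|\le\frac12$ or $|u|\ge8$.
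- $\nabla\psi(y)=y$ for $\|y\|\le2$, and $2\le\|\nabla\psi\|\le4$ elsewhere. The Hessian of $\psi$ is bounded by $C$.

Let
$$I_s(p)=\big(1-\chi(p_{s-1}/2)\big)\,\chi\Big(4\sum_{j\ge s}(1-\chi(p_j))\Big),\qquad B_s(y)=\chi(4\|y-w_s\|),$$
where the factor $1-\chi(p_0/2)$ means $1$. Thus $I_s$ indicates that $s-1$ is the last switch that is on. Define
$$\Phi(p,y)=\Lambda\sum_s r(p_s)+\mu\sum_sB_s(y)h(p_s)+\underbrace{\chi(\|y\|/S)\sum_sI_s(p)h(\langle w_s,y\rangle)}_{\Psi(p,y)},$$
$$L(x,y)=\Gamma\psi(x/\Gamma)+\psi(y)-\chi(\|x\|/\Gamma)\,\Phi(p,y).$$
Here $\mu=1/(512\|\chi'\|_\infty)$ and $\Gamma=32\Lambda N/\mu$. The absolute constant $\Lambda$ is chosen so that $|\partial_{p_j}\Psi|\le\Lambda-1$, which the proof of Lemma 1 shows is possible. We take $C_0\ge1/\mu$.

A batch is an independent triple $z=(\zeta,\xi,A)$. The vectors $\zeta,\xi$ are uniform on the unit sphere of $\mathbb R^D$. The symmetric matrix $A$ has independent centered Gaussian entries, of variance $1/D$ above the diagonal and $2/D$ on it. It is replaced by $0$ if $\|A\|>3$, an event whose probability tends to $0$ as $D\to\infty$. Set
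$$\ell(\theta;z)=L(\theta)+R\langle\zeta,y\rangle+\chi(\|y\|/S)\Big[R\langle\xi,y\rangle+\frac R{2S}\langle y,Ay\rangle\Big].\tag{6}$$
By symmetry, $\mathbb E_z\ell=L$.

We also need the truncated loss $L_s$, obtained by setting $p_j=0$ and $B_j=0$ in $\Phi$ for all $j\ge s$. It involves only $a_1,\dots,a_{s-1}$ and $w_1,\dots,w_s$.

**Lemma 1.** *For an absolute $C_1$,*
$$L(0)-\inf L\le C_1N,\qquad\|\nabla\ell-\nabla L\|\le C_1R,\qquad\|\nabla^2\ell\|\le C_1\sqrt M.$$
*Moreover, each $\bar L\in\{L,L_1,\dots,L_N\}$ satisfies, everywhere,*
$$\|\nabla_y\bar L\|\le C_1,\qquad\max_j|\langle\nabla_x\bar L,a_j\rangle|\le C_1,\qquad\|\nabla\bar L\|\le C_1\sqrt N.\tag{7}$$

***Proof:*** The $B_s$ have disjoint supports, because distinct keys are at distance $\sqrt2$.

The $I_s$ also have disjoint supports. Put $u_s=\sum_{j\ge s}(1-\chi(p_j))$. On the support of $I_s$ we have $u_s\le\frac12$. On the support of $I_{s'}$ with $s'>s$ we have $|p_{s'-1}|\ge2$, so $u_s\ge1$.

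The function $u_s$ is nonnegative and has a diagonal Hessian bounded by $C$. Hence $\|\nabla u_s\|^2\le Cu_s$. It follows that $I_s$ and its first two derivatives are bounded by $C$. By disjointness, the same holds for $\Psi$ and for $\sum_sB_sh(p_s)$.

The remaining term of $\Phi$ is separable. Therefore
$$0\le\Phi\le CN,\qquad|\partial_{p_j}\Phi|\le C,\qquad\|\nabla_y\Phi\|\le C,\qquad\|\nabla^2\Phi\|\le C.$$
The first two derivatives of $\chi(\|x\|/\Gamma)$ are bounded by $C/\Gamma$ and $C/\Gamma^2$, and $\Gamma\ge N$. The product rule gives (7) and $\|\nabla^2L\|\le C$. The argument is unchanged for $L_s$. The gap bound follows from $L(0)\le0$ and $L\ge-CN$.

On $\|y\|\le2S$, the bracket in (6) has value, gradient and Hessian bounded by $CRS$, $CR$ and $CR/S$. Since $R/S=\sqrt M$, the two bounds on $\ell$ follow. ∎

**Lemma 2.** *If $\|\nabla L(x,y)\|\le\mu/2$, then $\|x\|<\Gamma$ and $|p_N|>4$.*

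***Proof:*** We have $|\partial_{p_j}\Phi|\le2\Lambda$, and this derivative vanishes for $|p_j|\ge8$. Thus $|\langle\nabla_p\Phi,p\rangle|\le16\Lambda N$. Since $\Phi\ge0$, differentiating the cutoff in $x$ contributes a nonnegative radial derivative to $L$. For $\|x\|\ge\Gamma$ we would get
$$\langle\nabla_xL,x/\|x\|\rangle\ge1-16\Lambda N/\Gamma\ge\tfrac12.$$
Hence $\|x\|<\Gamma$, and
$$\langle\nabla_xL,a_j\rangle=p_j/\Gamma-\partial_{p_j}\Phi.\tag{8}$$

If $1\le|p_j|\le4$, then $\partial_{p_j}\Phi\ge\Lambda-(\Lambda-1)=1$, and (8) is below $-\frac12$. So each $|p_j|$ is either less than $1$ or greater than $4$.

Suppose that $|p_N|<1$. Let $s-1$ be the last index with $|p_{s-1}|>4$, taking $s=1$ if there is none. Then $I_s=1$, all other $I_j$ vanish, and $\nabla_p\Psi=0$. The bound on $\nabla_yL$ gives
$$\big\|\nabla\psi(y)-\chi(\|y\|/S)h'(\langle w_s,y\rangle)w_s\big\|\le\frac\mu2+32\mu\|\chi'\|_\infty+\frac{8\|\chi'\|_\infty}S<\frac14.$$
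In particular $\|\nabla\psi(y)\|<2$, so $\|y\|<2$. The display then reads $\|y-w_s\|<\frac14$, so $B_s(y)=1$. Consequently $\partial_{p_s}\Phi\ge\mu$, and (8) with $j=s$ is at most $1/\Gamma-\mu<-\mu/2$. This is a contradiction. ∎

Call $(x,y)$ *$s$-safe* if both of the following hold:

- $\|y-w_j\|>\frac12$ for all $j\ge s$;
- either $\|x\|>2\Gamma$, or $|p_j|<\frac12$ for all $j\ge s$.

Near an $s$-safe point, $L=L_s$. At such a point, $\|\nabla L\|>\mu/2$ by Lemma 2.

The *ideal run* of a method consists of $N$ epochs of $J$ iterations each. In epoch $s$, it uses (6) with $L_s$ in place of $L$ and with $A$ untruncated.

**Lemma 3.** *Let $J=\lfloor c_0R^2\rfloor$ for a small absolute $c_0>0$. For a method of memory $M$, consider the event that, for every $s$, all query points in epoch $s$ of the ideal run are $s$-safe. Its probability tends to $1$ as $D\to\infty$, uniformly over methods.*

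***Proof:*** Condition on the method's random seed. We write $o(1)$ for a quantity that tends to $0$ in probability as $D\to\infty$, uniformly over methods, with $N,R,M$ fixed. The number of iterations is fixed, so we may take union bounds over them. We write $\Pi_Y$ for orthogonal projection onto $Y$, and $\Pi_Y^\perp=\mathrm{Id}-\Pi_Y$.

*Step 1: switches stay hidden.* Given $a_1,\dots,a_{j-1}$, the queries in epochs $1,\dots,j$ are independent of $a_j$. Each therefore satisfies
$$\mathbb E\big[p_j^2\,\mathbf 1_{\|x\|\le2\Gamma}\big]\le4\Gamma^2/(D-N).$$
This gives the second safety condition.

*Step 2: perturbations are mostly noise.* The point $\theta_i$ is independent of $z_i$. Thus the term obtained by differentiating the cutoff in (6) is $o(1)$ at $\theta_i$. If iteration $i$ lies in epoch $s$, the $y$-component of $g_i$ is
$$g_i^y=\nabla_yL_s(\theta_i)+\nu_i+o(1),\qquad\nu_i=R\zeta_i+R\chi(\|y_i\|/S)\big(\xi_i+A_iy_i/S\big).$$
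Given the past and all hidden vectors, $\nu_i$ is centered with covariance at most $(CR^2/D)\,\mathrm{Id}$. Also $\|\nu_i\|\ge R-o(1)$. So the $\nu_i$ have inner product $o(1)$ with each other and with every key.

By (7), with probability tending to $1$, every $v$ of the form (3) satisfies
$$\|v^y\|\ge\tfrac34R\|\gamma\|_2-C_1\|\gamma\|_1\ge\tfrac12S\|\gamma\|_1,$$
provided that $C_0\ge4C_1$. On the same event, $|\langle v^y,w_j\rangle|$, $|\langle v^x,a_j\rangle|$ and $\|v^x\|/\Gamma$ are all at most $C\|\gamma\|_1$.

In epoch $s$, define
$$\phi(\theta)=\chi(\|x\|/\Gamma)\big(1-\chi(p_{s-1}/2)\big)h'(\langle w_s,y\rangle)\in[0,1].$$
The preceding bounds give
$$|\phi(\theta_t+v_t)-\phi(\theta_t)|\le C\|\gamma\|_1\le C\|v_t^y\|/S.\tag{9}$$

*Step 3: the known subspace.* In epoch $s$, define the *reading* at a query point by
$$F(\theta)=R(\xi+Ay/S)-\phi(\theta)w_s\quad\text{if }\|y\|<2S,$$
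and $F(\theta)=0$ otherwise. Direct differentiation shows that
$$\nabla_y\ell(\theta;z)\in\operatorname{span}\big(y,\zeta,w_1,\dots,w_{s-1},F(\theta)\big).\tag{10}$$

Enlarge the transcript as follows. Reveal all switches at the start, reveal $\zeta_t$ and the reading with each answer, and reveal $w_s$ after epoch $s$. Let $Y$ be the span of all $y$-space vectors in the current transcript, including queries.

By (3) and (10), iteration $t$ enlarges $Y$ only through $y_t$, $\zeta_t$, $F(\theta_t)$ and $F(\theta_t+v_t)$. Thus $\dim Y\le4NJ+N$.

Given the transcript, the joint law of keys and batches is invariant under the orthogonal maps of $y$-space that fix $Y$ pointwise. We check this by induction. It holds initially. A query is determined by the transcript, so adding it only shrinks the group.

Each subsequent item $u$ is an equivariant function of the keys and batches. If $\pi_u$ is a version of their conditional law given $u$, then so is $O^{-1}_*\pi_{Ou}$, for each $O$ in the current group. Averaging over Haar measure gives an equivariant version. That version is invariant under the stabilizer of $u$, which completes the induction.

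We now track $\|\Pi_Yw_s\|^2$. Before epoch $s$, the transcript is independent of $w_s$ given the earlier keys, so this quantity is $o(1)$. By the invariance just proved, adding a query $y_t$ increases it by at most $1/(D-\dim Y)$ in conditional expectation.

*Step 4: the two answers reveal little.* Let $Y$ already contain $y=y_t$, and put $V=Y+\mathbb Rw_s$. The batch $z_t=(\zeta,\xi,A)$ is independent of $Y$ and $w_s$.

Let $e_1=y/\|y\|$. The vectors $\zeta,\xi,Ae_1$ are, up to $o(1)$, orthonormal and orthogonal to $V$. The first answer depends on the batch only through them. Conditioning on them, the past and the hidden vectors therefore fixes $v=v_t$.

Complete $e_1$ to an orthonormal basis $e_1,e_2$ of $\operatorname{span}(y,v^y)$. Then
$$Ae_2=\langle Ae_1,e_2\rangle e_1+A'e_2,$$
where the compression $A'$ of $A$ to $e_1^\perp$ is independent of $Ae_1$. The first term lies in $Y$. The second is conditionally a centered Gaussian with covariance $(\mathrm{Id}-e_1e_1^\top+e_2e_2^\top)/D$. Up to $o(1)$, it is a unit vector orthogonal to $V,\zeta,\xi$ and $Ae_1$. If $y=0$, omit $e_1$ from this argument. If $v^y\in\mathbb Ry$, omit $e_2$.

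Let $\nu=\beta_0\zeta+\kappa\xi+Au$ with $u\in\operatorname{span}(y,v^y)$, and let $\omega^2=\beta_0^2+\kappa^2+\|u\|^2$. We have shown that, uniformly in $\beta_0,\kappa,u$,
$$\|\Pi_V^\perp\nu\|\ge(1-o(1))\,\omega,\qquad|\langle\Pi_Y^\perp\nu,w_s\rangle|\le o(1)\,\omega.\tag{11}$$

Every combination of the three new vectors has the form
$$b=R\beta_0\zeta+\beta F(\theta_t)+\beta'F(\theta_t+v)=R\nu-\bar\phi\,w_s.$$
Here we take the coefficient of a reading to be zero if its point has $y$-norm at least $2S$, and
$$\kappa=\beta+\beta',\qquad u=\frac{\kappa y+\beta'v^y}S,\qquad\bar\phi=\beta\phi(\theta_t)+\beta'\phi(\theta_t+v).$$
If $\beta\beta'=0$, then $|\bar\phi|\le|\kappa|\le\omega$. Otherwise $\|y\|<2S$, and (9) gives
$$|\bar\phi|\le|\kappa|+C|\beta'|\,\|v^y\|/S\le|\kappa|+C(\|u\|+2|\kappa|)\le C\omega.$$

By (11), with probability tending to $1$, all such $b$ satisfy
$$\|\Pi_Y^\perp b\|\ge R\|\Pi_V^\perp\nu\|\ge R\omega/2,\qquad|\langle\Pi_Y^\perp b,w_s\rangle|\le C\omega.$$
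Thus the projection of $w_s$ onto the newly added part of $Y$ has norm at most $C/R$. The two answers increase $\|\Pi_Yw_s\|^2$ by at most $C/R^2$, where $C$ does not depend on $C_0$.

*Step 5: keys stay hidden.* For small $c_0$, just before $w_s$ is revealed we have $\|\Pi_Yw_s\|^2\le\frac12+o(1)$. Hence $\operatorname{dist}(w_s,Y)>\frac12$ with probability tending to $1$. The $y$-components of all queries in epochs $1,\dots,s$ lie in $Y$. Applying this to every $s$ gives the first safety condition. ∎

***Proof of Theorem 1:*** For large $D$, with probability at least $3/4$, the event of Lemma 3 holds and no $A_t$ is truncated. On that event, the real and ideal runs coincide, by induction on the queries. Hence $\|\nabla L(\theta_t)\|>\mu/2$ for all $t\le NJ$.

To rescale, put
$$\delta=\frac{4\varepsilon}\mu,\qquad K_0=\frac K{C_1\sqrt M},\qquad R=\frac\sigma{C_1\delta},\qquad N=\Big\lfloor\frac{K\Delta}{C_1^2\sqrt M\,\delta^2}\Big\rfloor,$$
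and use the loss $(\delta^2/K_0)\,\ell(K_0\theta/\delta;z)$. For small $c$, the hypothesis of the theorem ensures $S\ge C_0$ and $N,J\ge1$.

By Lemma 1, the rescaled problem belongs to $\mathcal P(K,\sigma,\Delta)$ and has $\|\nabla L\|\le\sqrt{K\Delta}$. Condition (3) is invariant under rescaling. The threshold $\mu/2$ becomes $2\varepsilon$, and $NJ\ge cK\Delta\sigma^2/(\sqrt M\varepsilon^4)$. ∎

### A.2 Proof of Theorem 2

We use the notation of Section 4.2, with $K=1$ and noise bound $R$.

**Lemma 4.** *For $1\le k\le n$, Algorithm 1 estimates (4) with mean squared error at most $CH^2/k$. It uses at most $Ck^2\big(n+R^2/(nH^2)\big)$ iterations.*

***Proof:*** The gradient $\nabla f$ is $2$-Lipschitz and has norm at most $H$. Define
$$U_j=\frac1{\sqrt k}\sum_{i<j}[\nabla f(P_i)-\nabla f(P_i')],\qquad W_j=\frac1{\sqrt k}\sum_{i<j}[\nabla f(Q_i)-\nabla f(Q_i')].$$
The algorithm does not know these vectors. By the definition of $X$,
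$$\nabla f(d)-\nabla f(0)=X+U_{k+1}/\sqrt k.\tag{12}$$

*Step 1: the main noise does not depend on the weights.* From each summand of (5), subtract the centered vector
$$\nabla\ell(\theta+p;z_i)-\nabla\ell(\theta+p;z_i').\tag{13}$$
Exactly one of the two evaluation points changes, and it moves by $d$. So the remainder has norm at most $H$. Its mean is $a\nabla f(p)$. In particular,
$$\mathbb E\|v(p,a)\|^2\le\frac2k\Big(H^2+\frac{2R^2}n\Big).\tag{14}$$

Let $\mathbb E_j$ denote expectation given rounds $1,\dots,j-1$. For fixed $a,b\in[0,1]$, the vector $Z_j(a,b)$ contains at most $4kn$ conditionally independent summands. Therefore
$$Z_j(a,b)=e+aU_j+bW_j+e',\qquad\mathbb E_j\|e'\|^2\le\frac{4H^2}n\le\frac{4H^2}k,$$
where $e$ is the sum of the corresponding vectors (13), divided by $n\sqrt k$.

The vector $e$ can be large, but its conditional law does not depend on $(a,b)$. Put $\bar f(p)=\mathbb E_jf(p+e)$. For every fixed $p$,
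$$\big\|\mathbb E_j\nabla f(p+Z_j(a,b))-\nabla\bar f(p+aU_j+bW_j)\big\|\le4H/\sqrt k.\tag{15}$$

*Step 2: an almost conserved energy.* Abbreviate $U=U_j$ and $W=W_j$. Let
$$\Omega=\bar f(d+U)-\bar f(d)-\bar f(W+U)+\bar f(W).$$
Integrating along each pair of opposite sides of the parallelogram gives two expressions for $\Omega$:
$$\Omega=\int_0^1\big\langle\nabla\bar f(d+\tau U)-\nabla\bar f(W+\tau U),\,U\big\rangle\,d\tau,$$
$$\Omega=\int_0^1\big\langle\nabla\bar f(\tau d+(1-\tau)W+U)-\nabla\bar f(\tau d+(1-\tau)W),\,d-W\big\rangle\,d\tau.$$
By (15) and the definitions of the four points,
$$\mathbb E_j\langle\nabla f(P_j)-\nabla f(P_j'),U\rangle\le\Omega+8H\|U\|/\sqrt k,$$
$$\mathbb E_j\langle\nabla f(Q_j)-\nabla f(Q_j'),d-W\rangle\ge\Omega-8H\|d-W\|/\sqrt k.$$

Let $\mathcal E_j=\|U_j\|^2+\|d-W_j\|^2$. When we expand $\mathcal E_{j+1}$, the two copies of $\Omega$ cancel:
$$\mathbb E_j\mathcal E_{j+1}\le\mathcal E_j+\frac{16H(\|U\|+\|d-W\|)+8H^2}k\le\Big(1+\frac1k\Big)\mathcal E_j+\frac{136H^2}k.$$
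Since $\mathcal E_1\le H^2$, we obtain $\mathbb E\|U_{k+1}\|^2\le CH^2$. By (12), $X$ differs from the target by at most $CH^2/k$ in mean square.

*Step 3: measuring $X$.* Let $q=\lceil R^2/(nH^2)\rceil$. Given all blocks, the measurements are independent and unbiased. A measurement with perturbation $v$ has norm at most $\|v\|$. By (14), the estimate of $X$ has mean squared error at most
$$\frac1{k^2}\cdot16k^2\cdot\frac2{kq}\Big(H^2+\frac{2R^2}n\Big)\le\frac{96H^2}k.$$
Generating the blocks takes at most $32k^2n$ iterations. The measurements take at most $16k^2q$. ∎

***Proof of Theorem 2:*** Assume for now that $R\ge1$ and $n^3\le R^2$. Let $I$ be the largest integer with $4^I\le\max(n,1)$, so that $2^I\ge\sqrt M/4$. The method takes unit steps
$$x_{t+1}=x_t-\hat g_t/\|\hat g_t\|,$$
in an arbitrary direction if $\hat g_t=0$. The steps are grouped into epochs of length $2^I$. We show that $O(R^2)$ iterations per epoch suffice to ensure $\mathbb E\|\hat g_t-\nabla L(x_t)\|^2\le C$. Below, "error" means root mean squared error.

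*The estimates.* Index an epoch by $0\le t<2^I$. Let $\hat g_0$ be the average of $\lceil R^2\rceil$ gradients at $x_0$. Its error is at most $1$.

For $t\ge1$, let $2^a$ be the largest power of two dividing $t$. Call $i=I-a\in\{1,\dots,I\}$ the *level* of $t$. Put $t'=t-2^a$ and $d=x_t-x_{t'}$, so that $\|d\|\le2^a$. Write
$$\mathcal G(u)=\nabla L(x_{t'}+u)-\nabla L(x_{t'}).$$
We obtain $\hat g_t$ by adding to $\hat g_{t'}$ an estimate of
$$\mathcal G(d)=2^{-i}\mathcal G(2^id)-\sum_{j=0}^{i-1}2^{-j-1}\big[\mathcal G(2^{j+1}d)-2\mathcal G(2^jd)\big].\tag{16}$$

Estimate the first term using $\lceil R^22^{-3i/2}\rceil$ independent gradients at each endpoint. Its error is at most $\sqrt2\cdot2^{-i/4}$. The ceiling costs only a constant factor, since $2^i\le\sqrt n$ and $n^3\le R^2$.

Estimate the $j$-th bracket by Algorithm 1, with base point $x_{t'}$, displacement $2^jd$, and
$$H=2^{a+j},\qquad k=\big\lceil4^a2^{(i+j)/4}\big\rceil\le4^I\le n.$$
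By Lemma 4, its contribution to the error in (16) is at most $C2^{-(i+j)/8}$. Since $4^a\le n4^{-i}$, its cost is at most
$$C\big(n^32^{-4i+(i+j)/2}+R^22^{-3(i+j)/2}\big).$$
Summing over $j<i$, an increment at level $i$ has error at most $C2^{-i/8}$ and costs at most $CR^22^{-3i/2}$ iterations.

An epoch contains $2^{i-1}$ increments at level $i$, so its total cost is $O(R^2)$. Each $\hat g_t$ contains at most one increment from each level. By Minkowski's inequality, its error is at most $1+C\sum_i2^{-i/8}\le C$.

*Descent.* Smoothness gives
$$L(x_{t+1})\le L(x_t)-\|\nabla L(x_t)\|+2\|\hat g_t-\nabla L(x_t)\|+\tfrac12.$$
Let $\Delta'$ be the bound on the initial gap in the present units. Start at $0$, run $\lceil\Delta'/2^I\rceil$ epochs, and return a uniformly random point from which a step was taken. Summing the inequality shows that $\mathbb E\|\nabla L(\hat\theta)\|\le C_*$ for an absolute $C_*\ge1$. The number of iterations is at most $CR^2(\Delta'/\sqrt M+1)$.

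*Rescaling.* For a problem in $\mathcal P(K,\sigma,\Delta)$, put $\delta=\varepsilon/C_*$ and run this method on $(K/\delta^2)\,\ell(\delta\theta/K;z)$. Then $R=\sigma/\delta$ and $\Delta'=K\Delta/\delta^2$. The hypothesis $1\le M\le(\sigma/\varepsilon)^{2/3}$ gives $R\ge1$ and $n^3\le R^2$. In the original units, the output has expected gradient norm at most $\varepsilon$, and the number of iterations is as claimed. ∎
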